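# A SHORT CONVERGENCE PROOF FOR NOLIPS ON SYMMETRIC NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Dragomir, Bolte and d'Aspremont that the NoLips iterates for symmetric nonnegative matrix factorization (SymNMF) converge to a critical point at a polynomial rate. The argument covers fixed and dynamical step sizes, and obtains the limit and the rate from one estimate. It uses no subdifferentials, no semialgebraic or subanalytic sets, and no abstract convergence theorem. The required Łojasiewicz inequality is proved along the way, and the only result we import is Puiseux's theorem on the roots of a polynomial in two variables.

## 1. INTRODUCTION

Symmetric Nonnegative Matrix Factorization approximates a symmetric nonnegative matrix $M\in\mathbb R^{n\times n}$ by the Gram matrix of $n$ nonnegative vectors of $\mathbb R^r$. It is written

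$$\begin{array}{ll}\text{minimize} & f(X)\triangleq\frac12\|M-XX^T\|^2\\ \text{subject to} & X\ge 0\end{array}\tag{SymNMF}$$

with $X\in\mathbb R^{n\times r}$. Dragomir et al. [2019] solve it with NoLips, the Bregman gradient method of Bauschke et al. [2017]. Their main result (Theorem 3.3 there, and Theorem 4.2 for dynamical steps) says that the objective values never increase and that the iterates converge to a critical point at a rate $O(k^{-\omega})$, for some $\omega>0$.

**Proving convergence.** The decrease of the objective is a short computation. The difficulty lies in the convergence of the iterates, because critical points need not be isolated. Two lines of work are relevant.

*Nonsmooth methods.* The original proof adds to $f$ the indicator of the orthant, then calls on three results.

- The nonsmooth Łojasiewicz inequality of Bolte et al. [2007], which rests on subanalytic geometry.
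- The convergence theorem [Bolte et al., 2018, Th. 4.1], whose proof studies the set of limit points, makes the inequality uniform near this set, and shows that the sequence has finite length.
- A separate theorem on rates [Bolte et al., 2018, Th. 6.3], going back to Attouch & Bolte [2009].

The revised version [Dragomir et al., 2021] relies on the same framework, as does the recent analysis of Mukkamala & Ochs [2026]. We know of no earlier proof of the theorem that avoids it.

*Smooth methods.* Without constraints, the classical gradient inequality of Łojasiewicz [1963] is enough for descent methods [Absil et al., 2005]. Nonnegativity constraints are traditionally removed by squaring the variables. Ouyang [2025] deduces Łojasiewicz exponents of the squared problem from those of the constrained one. The corresponding weighted gradient $\sqrt X\circ\nabla f(X)$ also appears in the work of Chen & So [2026] on the entropy kernel.

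**Contributions.** We prove the full theorem without any of the three results above. The proof has three ingredients.

First, we prove the gradient inequality for polynomials by minimizing one explicit penalty function. This gives the inequality on a whole bounded set, so limit points never have to be considered. The penalty contains a sum of high even powers, a device borrowed from Hanzon & Jibetean [2003], and it takes the place of quantifier elimination and curve selection. The last step, differentiation along an arc, is classical; see for instance Kurdyka [1998] and Valette [2025].

Second, taking entrywise square roots of the iterates cancels the multiplier of the constraint, so that the smooth inequality suffices. This change of variables occurs only in the analysis.

Third, summing between the indices $k$ and $2k$ gives the decay of the values, and then the limit together with its rate. The dyadic use of the Cauchy–Schwarz inequality is known for evolution equations as Zelenyak's lemma [Haraux & Jendoubi, 2015]. Colding & Minicozzi [2015] also deduce finite length from the decay of the values in a discrete inequality.

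The descent estimate (Proposition 3.1) is that of Dragomir et al. [2019], and we reprove it in a few lines.

**Outline.** The gradient inequality is proved in Section 2 and the main theorem in Section 3. Section 4 treats dynamical step sizes, and Section 5 discusses the scope of the argument.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm, and $\|M\|_2$ for the spectral norm. The product $X\circ Y$, the square root $\sqrt X$, the positive part $X_+$ and inequalities between matrices are entrywise. The letter $C$ stands for a positive constant independent of $k$, which may change from one occurrence to the next.

## 2. GENERIC GRADIENT INEQUALITY

A *Puiseux series* will mean a series $\sum_{j\ge j_0}c_jt^{j/q}$, with $c_j\in\mathbb C$ and integers $j_0\in\mathbb Z$, $q\ge1$, that converges for all small $t>0$. Such series can be added, multiplied and differentiated term by term. We use the following textbook fact [Forster, 1981, §8; Fischer, 2001, Ch. 7].

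**Puiseux's theorem.** *For every nonzero $P\in\mathbb R[t,y]$ there are finitely many Puiseux series such that, for all small $t>0$, each root of $P(t,\cdot)$ is the value at $t$ of one of them.*

**Proposition 2.1** (Łojasiewicz inequality)**.** *Let $F$ be a real polynomial on $\mathbb R^N$ and let $B\subset\mathbb R^N$ be bounded. There exist $\gamma\in(1,2)$ and $\eta>0$ such that*

$$F(w)^\gamma\le\|\nabla F(w)\|^2\qquad\text{whenever } w\in B \text{ and } 0\le F(w)\le\eta .$$

**Proof.** Fix a positive integer $m>\deg F$ and define, for $t>0$,

$$G_t(w)=\sum_{i=1}^N w_i^{2m}+\sum_{i=1}^N\Big(\frac{\partial_iF(w)}{t}\Big)^2+\Big(\frac{F(w)-t}{t^2}\Big)^2 .$$

This function is coercive, so it attains its minimum.

*The minimizers lie on finitely many arcs.* The derivative $\partial_iG_t$ is $2m\,w_i^{2m-1}$ plus terms of lower total degree in $w$. By induction on the degree, the quotient ring $\mathbb R(t)[w]/(\partial_1G_t,\dots,\partial_NG_t)$ is therefore spanned over the field $\mathbb R(t)$ by the finitely many monomials whose exponents are all less than $2m-1$. Hence the powers of $w_i$ are linearly dependent in this quotient. Clearing denominators gives an identity

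$$P_i(t,w_i)=\sum_{j=1}^N A_{ij}(t,w)\,\partial_jG_t(w)$$

with real polynomials $P_i\neq0$ and $A_{ij}$. Every minimizer $w$ of $G_t$ thus satisfies $P_i(t,w_i)=0$ for all $i$. By Puiseux's theorem, for small $t$ it equals $y(t)$, where $y$ belongs to a fixed finite set of vectors of Puiseux series.

*Differentiation along an arc.* Suppose that the proposition is false. Then for each $k\ge2$ there is $w^k\in B$ such that $t_k\triangleq F(w^k)\in(0,1/k]$ and $\|\nabla F(w^k)\|^2<t_k^{2-1/k}$. It follows that

$$\min G_{t_k}\le G_{t_k}(w^k)\le C\,t_k^{-1/k}.$$

One of the vectors $y$ is such that $y(t_k)$ minimizes $G_{t_k}$ for infinitely many $k$. At these points $t_k$, each of the Puiseux series

$$y_i(t),\qquad a_i(t)=\frac{\partial_iF(y(t))}{t},\qquad b(t)=\frac{F(y(t))-t}{t^2}$$

is $O(t_k^{-1/k})$, by the definition of $G_t$. This rules out a leading term $c\,t^{-\delta}$ with $\delta>0$, so none of these series contains a negative power of $t$. Differentiating $F(y(t))=t+t^2b(t)$ gives

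$$\sum_{i=1}^N a_i(t)\;t\,y_i'(t)=1+2t\,b(t)+t^2b'(t).$$

The series $t\,y_i'(t)$ and $t\,b'(t)$ contain only positive powers of $t$. Letting $t\to0$, we obtain $0=1$, a contradiction. ■

## 3. CONVERGENCE OF NOLIPS FOR SYMNMF

The method is built on the kernel and the Bregman divergence

$$h(X)=\tfrac14\|X\|^4+\tfrac\alpha2\|X\|^2,\qquad D_h(Y,X)=h(Y)-h(X)-\langle\nabla h(X),Y-X\rangle .$$

Dragomir et al. [2019] take $\alpha=\frac13\min(\|M\|_2,\max_i\sum_j|M_{ij}|)$. The largest absolute row sum bounds the modulus of every eigenvalue, so this is simply $\alpha=\|M\|_2/3$.

**The iteration.** Given $X\ge0$ and $\lambda>0$, the NoLips step $Y=T_\lambda(X)$ is

$$Y=Q_+/z,\qquad\text{where}\quad Q=\nabla h(X)-\lambda\nabla f(X),\quad z\in\mathbb R,\quad z^2(z-\alpha)=\|Q_+\|^2,$$

with $Y=0$ if $Q_+=0$. The cubic equation gives $\nabla h(Y)=(\|Y\|^2+\alpha)Y=Q_+$. Consequently, the multiplier $S=(Q_+-Q)/\lambda$ satisfies

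$$S=\nabla f(X)+\frac{\nabla h(Y)-\nabla h(X)}{\lambda},\qquad Y\ge0,\qquad S\ge0,\qquad Y\circ S=0. \tag{1}$$

These are the optimality conditions for minimizing $\lambda\langle\nabla f(X),U\rangle+D_h(U,X)$ over $U\ge0$, and they are all we use about $T_\lambda$. A matrix $X\ge0$ is a *critical point* of (SymNMF) when $\nabla f(X)\ge0$ and $X\circ\nabla f(X)=0$.

We call the step *admissible* if

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac1\lambda D_h(Y,X). \tag{2}$$

**Proposition 3.1.** *Every step with $\lambda\le1/6$ is admissible, and every admissible step satisfies*

$$f(X)-f(Y)\ \ge\ \frac1\lambda D_h(X,Y)\ \ge\ \frac{\alpha}{2\lambda}\|Y-X\|^2. \tag{3}$$

**Proof.** For all $X,U\in\mathbb R^{n\times r}$,

$$\begin{aligned}
\langle U,\nabla^2f(X)U\rangle&=\|XU^T+UX^T\|^2+2\|X^TU\|^2-2\langle MU,U\rangle\le6(\|X\|^2+\alpha)\|U\|^2,\\
\langle U,\nabla^2h(X)U\rangle&=(\|X\|^2+\alpha)\|U\|^2+2\langle X,U\rangle^2 .
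\end{aligned}$$

Thus $h/\lambda-f$ is convex for $\lambda\le1/6$, which gives (2). Also $h$ is $\alpha$-strongly convex, which gives the second inequality in (3). Finally, by (1),

$$0\ge\langle S,Y-X\rangle=\langle\nabla f(X),Y-X\rangle+\frac1\lambda D_h(Y,X)+\frac1\lambda D_h(X,Y).$$

Together with (2), this is the first inequality in (3). ■

**Convergence.** We can now prove the main theorem. It contains [Dragomir et al., 2019, Th. 3.3], which is the case of a constant step size below $1/6$.

**Theorem 3.2.** *Let $X^0\ge0$ and $X^{k+1}=T_{\lambda_k}(X^k)$. Assume that $\lambda_k=\lambda\in(0,1/6]$ for all $k$ or, more generally, that all steps are admissible and the $\lambda_k$ lie in a compact interval $\Lambda\subset(0,\infty)$. Then*

1. *$f(X^{k+1})\le f(X^k)$ for all $k$;*
2. *$X^k$ has a limit $X^*$, which is a critical point of* (SymNMF)*;*
3. *$\|X^k-X^*\|\le Ck^{-\omega}$ for some $C,\omega>0$ and all $k\ge1$.*

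**Proof.** The first claim follows from (3). The iterates are then bounded, because

$$\|X\|^2=\operatorname{Tr}(XX^T)\le\sqrt n\,\|XX^T\|\le\sqrt n\,\big(\|M\|+\sqrt{2f(X)}\big). \tag{4}$$

We assume $M\ne0$, so that $\alpha>0$. The zero matrix is handled by homogeneity in Appendix A. Put $f^*=\lim f(X^k)$, $e_k=f(X^k)-f^*$ and $d_k=\|X^{k+1}-X^k\|$. Then $e_k$ decreases to $0$, and (3) gives

$$d_k^2\le C(e_k-e_{k+1}). \tag{5}$$

*Removing the constraint.* Consider the polynomial $F(W)=f(W\circ W)-f^*$ and the bounded sequence $W^k=\sqrt{X^k}$, for which $F(W^k)=e_k$. Let $S^k$ be the multiplier of the step from $X^k$ to $X^{k+1}$. By (1) we have $W^{k+1}\circ S^k=0$, hence

$$\nabla F(W^{k+1})=2\,W^{k+1}\circ\big(\nabla f(X^{k+1})-S^k\big).$$

By the formula for $S^k$ in (1), this has norm at most $Cd_k$, since $\nabla f$ and $\nabla h$ are Lipschitz on bounded sets. Proposition 2.1 and (5) now provide $\gamma\in(1,2)$ such that, for all large $k$,

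$$e_{k+1}^\gamma\le C(e_k-e_{k+1}). \tag{6}$$

*Decay of the values.* Summing (6) over the indices $k,\dots,2k-1$ gives $k\,e_{2k}^\gamma\le Ce_k$. Set $p=1/(\gamma-1)>1$ and $u_k=k^pe_k$. Since $p\gamma=p+1$, we get $u_{2k}^\gamma\le Cu_k$, and therefore $u_{2k}\le\max(u_k,C^p)$ for all large $k$. So $u_k$ is bounded along the powers of two. As $e_k$ is nonincreasing, it follows that $e_k\le Ck^{-p}$ for all $k\ge1$.

*Limit and rate.* Let $\omega=(p-1)/2>0$. By the Cauchy–Schwarz inequality and (5),

$$\sum_{j=k}^{2k-1}d_j\le\sqrt{Ck\,e_k}\le Ck^{-\omega}.$$

Adding this bound for $k,2k,4k,\dots$ yields $\sum_{j\ge k}d_j\le Ck^{-\omega}$. Hence $X^k$ has a limit $X^*$, and $\|X^k-X^*\|\le Ck^{-\omega}$. Finally $S^k\to\nabla f(X^*)$, so passing to the limit in (1) shows that $X^*$ is critical. ■

## 4. DYNAMICAL VARIANT

The Dyn-NoLips method of Dragomir et al. [2019, Section 4.1] starts from the trial value $\lambda=0.9/6$. At iteration $k$, it halves $\lambda$ until the step from $X^k$ to $T_\lambda(X^k)$ is admissible, and takes that step, with size $\lambda_k$. The next trial value is $\min(2\lambda_k,4r)$. Their Theorem 4.2 is the following statement.

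**Corollary 4.1.** *The three conclusions of Theorem 3.2 hold for Dyn-NoLips.*

**Proof.** By Proposition 3.1, only values $\lambda>1/6$ are ever halved. Each search therefore terminates, and $\lambda_k\in[1/12,4r]$ for all $k$. Theorem 3.2 applies. ■

## 5. DISCUSSION

Proposition 2.1 is the only place where we use more than calculus and linear algebra. It also follows by compactness from the classical inequality of Łojasiewicz [1963], so a reader who accepts that inequality needs only Section 3 for the main theorem. We included its proof because it carries the real difficulty. The fact that we do quote, Puiseux's theorem, concerns one equation in two variables and involves neither gradients nor inequalities.

As in the original theorem, the exponent $\omega$ is not explicit, and we have not tried to make it sharp. Squaring the variables can worsen a Łojasiewicz exponent: the function $x^2$ on $x\ge0$ becomes $w^4$. The nonsmooth theory thus remains the better tool for finding the best rate on a particular instance.

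## 6. CONCLUSION

The convergence guarantees of NoLips and Dyn-NoLips for SymNMF follow from the two scalar inequalities (5) and (6). The first comes from a Hessian bound. The second comes from complementarity and from the gradient inequality for a single polynomial, which a penalty function reduces to Puiseux's theorem.

## APPENDIX A. THE CASE $M=0$

The original statement allows $M=0$, although its proof uses $\alpha>0$. We prove Theorem 3.2 in this case, where $f$ and $h$ are both homogeneous of degree four.

Consider the triples $(X,Y,\lambda)$ that satisfy (1) and (2) with $X\ge0$, $f(X)=1$ and $\lambda\in\Lambda$. They form a closed set, which is bounded by (3) and (4). On this set $Y\neq X$, since otherwise (1) would give $0=\langle\nabla f(X),X\rangle=4f(X)$. As $h$ is strictly convex, (3) gives $f(Y)<1$. By compactness, $f(Y)\le\rho$ on the whole set, for some $\rho\in(0,1)$.

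Conditions (1) and (2) are preserved when $X$ and $Y$ are multiplied by the same positive number. Hence $f(X^{k+1})\le\rho f(X^k)$ whenever $f(X^k)>0$, and the same inequality follows from (3) when $f(X^k)=0$. By (4), the iterates converge geometrically to the critical point $0$. ■
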